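# A LOWER BOUND FOR DEFERRED RANK ONE UPDATES IN INTERIOR POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Mehrotra's algorithm updates its diagonal scaling matrix only after a failed step, so this matrix need not approximate the true scaling. We construct linear programs on which reducing the duality gap to $2^{-L}$ nevertheless takes $\Omega(nL/\ln n)$ rank one updates with high probability, whichever elements are updated and whatever values they receive. We assume that the gradient carries random relative errors of inverse polynomial size, that $L$, the number of iterations and the relative change in one step are polynomially bounded, and that the iterates satisfy a weak centrality condition. If the Hessian carries similar errors and conjugate gradient steps are allowed, updates and solves together number at least $nL/\ln^6 n$. In exact arithmetic the first bound holds for polynomially bounded step sizes and can fail for unrestricted ones.

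## 1. Introduction

Karmarkar [8] proposed to replace the scaling matrix $D^k$ of an interior point algorithm by a diagonal matrix $\tilde D^k$ whose elements change only occasionally. Each change costs one rank one update of $(A\tilde D^2A^T)^{-1}$. Vaidya [11], Anstreicher and Bosch [4], and Bosch and Anstreicher [6] used this idea to solve linear programs with $O(nL)$ updates and $O(n^3L)$ operations. Anstreicher [3] added preconditioned conjugate gradients and obtained $O(n^3L/\ln n)$. These algorithms maintain a box condition of the form

$$1/\rho\le \tilde D^k_{jj}/D^k_{jj}\le\rho. \tag{1.1}$$

Mehrotra [10] kept the $O(nL)$ bound without enforcing (1.1). His algorithm updates a single element, and only when a step has failed. He suggested that the elements could be prioritized, and that deferring might reduce the number of updates in practice. We ask how much it can save in the worst case.

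Under (1.1), a lower bound follows from the drift of the $D^k_{jj}$. Deferred updating escapes this argument, and also any argument that counts the updates needed to maintain a good preconditioner. For example, maximize $-(\pi_1+\dots+\pi_m)$ subject to $\pi_i\ge0$ for $i\le m$ and $0\le\pi_i\le2$ for $m<i\le 2m$. The central path is a straight line, and with $\tilde D=I$ Mehrotra's direction at each central point runs along it. No update is ever needed. Yet every ratio in (1.1) tends to $0$ or $\infty$, and the condition number of the barrier Hessian relative to $AA^T$ is unbounded.

We prove the following results. All of them concern *regular* runs, defined in Section 2. These have polynomially many iterations, change by at most polynomial factors in one step, and satisfy a weak centrality condition. We take $L$ to be at least polylogarithmic and at most polynomial in $n$.

* If the gradient has random relative errors of inverse polynomial size, $\Omega(nL/\ln n)$ updates are needed with high probability. This holds for any priority rule, any new values and any line search that keeps the run regular (Theorem 2.1). The order is sharp for the class of algorithms considered (Proposition 4.3).
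* If the Hessian has such errors as well, conjugate gradients cannot save more than a polylogarithmic factor, although they can exploit clustered eigenvalues at any condition number (Theorem 2.1).
* Without errors, the first bound holds when the step size is at most polynomially larger than the one in Mehrotra's analysis (Theorem 4.1). Without errors and without this limit, the same program has a run with no update, from a specially chosen start (Proposition 4.2).

We know of no earlier lower bound on updates for algorithms free of (1.1). The main step is to prove that a box condition reappears by itself. If an iteration uses at most $d$ solves, then at regular intervals a constant fraction of the variables must have their scaling errors in $O(\ln 2d)$ boxes of polynomial width.

Our program uses the folding constraints of Allamigeon, Benchimol, Gaubert and Joswig [1], and we compare iterates with the largest point of a level set as in [1, 2]. Those papers bound the number of iterations. Forming powers from geometric means is standard [5]. Kelner et al. [9] showed that a few eigenvalue bands are cheap for gradient methods, while the cost grows exponentially with the number of bands. Lemma 3.6 is an elementary statement of this kind for finitely many points. Our bounds concern one diagonal scaling matrix. They do not cover the non-diagonal updates of Vladu [12], or the savings from performing updates in batches by fast matrix multiplication [7].

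**Notation:** $X$ and $S$ are the diagonal matrices formed from $x$ and $s$, and $e$ is the vector of ones. $\|u,v\|$ is the two norm of the stacked vector, and $\|v\|_H^2=v^THv$. We fix a constant $a\ge3$. Throughout, $n$ is large in terms of $a$, and implied constants may depend on $a$.

## 2. Basic Scheme and its Complexity

Let $A$ have $n$ columns and full row rank, and consider

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}.$$

For a strictly feasible pair put

$$g=x^Ts,\qquad \psi(x,s)=\sum_{j=1}^n\ln\frac{g}{nx_js_j},\qquad \phi(x,s)=\sqrt n\ln g+n\ln n+\psi(x,s). \tag{2.1}$$

Here $\phi$ is the potential function of [10]. Mehrotra's algorithm takes the feasible steepest descent direction of $\phi$ in the norm $\|\tilde D^{-1}p_x,\tilde Dp_s\|$ and moves a distance $\theta$ in that norm. The line search is guarded by

$$\phi(x,s)-\phi(x^+,s^+)\ge\frac{0.1}{\sqrt n}\sum_j\left|\ln\frac{x_j/s_j}{x_j^+/s_j^+}\right|. \tag{2.2}$$

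If $\phi$ falls by at least $0.016$, then $\tilde D$ is kept. Otherwise one element violating (1.1), if there is one, is reset to $D_{jj}=(x_j/s_j)^{1/2}$. The change in $\pi$ is a multiple of $(A\tilde D^2A^T)^{-1}A\nabla_s\phi$. The following scheme retains only this last feature, and adds conjugate gradient steps and errors.

**Scheme 2.1:**

Input: strictly feasible $x^0,\pi^0,s^0$, and an error level $\eta$.

For $k=0,1,\dots$ do:

1. Choose a positive diagonal matrix $\tilde D^k$ and a vector $q^k\in\mathbb R^n$.
2. Draw $\xi,\zeta$ independently and uniformly from $[-1,1]^n$. With $S=S^k$, let
$$B=A(\tilde D^k)^2A^T,\qquad H=AS^{-1}\,\mathrm{diag}(e+\eta\zeta)\,S^{-1}A^T.$$
3. Choose a real polynomial $f$ with $f(0)=0$ such that
$$\pi^{k+1}=\pi^k+f(B^{-1}H)H^{-1}AS^{-1}(q^k+\eta\xi) \tag{2.3}$$
is strictly feasible. Choose any strictly feasible $x^{k+1}$.

End

Each choice may depend measurably on the data and on everything drawn before it. The number of updates $N$ is the number of pairs $(k,j)$ with $\tilde D^{k+1}_{jj}\ne\tilde D^k_{jj}$. The *degree* of an iteration is the degree of $f$. Since $f(0)=0$, the factor $H^{-1}$ cancels, and the degree is the number of solves with $B$ in (2.3).

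Mehrotra's algorithm has degree one, with $q^k=S\nabla_s\phi$ and $\|q^k\|\le3n$. In this case $H$ and $\zeta$ play no part in the step, and $\xi$ is a relative error in the reciprocals $1/s_j$ in the gradient. Taking $d$ conjugate gradient steps from zero with preconditioner $B$, followed by a line search, gives degree at most $d$. Apart from $\xi$ and $\zeta$, all arithmetic is exact.

We call a run *regular* if

* **(R1)** $g^0\ge1$, and the run ends at the first $M$ with $g^M<2^{-L}$, where $M\le n^a$;
* **(R2)** $g^{k+1}\ge n^{-a}g^k$ and $\psi(x^k,s^k)\le an\ln n$ for $k<M$;
* **(R3)** $\|q^k\|\le n^a$ and $\|(S^k)^{-1}(s^{k+1}-s^k)\|\le n^a$ for $k<M$.

The condition on $\psi$ says that the geometric mean of the $x_js_j$ is at least $n^{-a}$ times their arithmetic mean. It holds in the usual wide neighborhoods. For $L\le\sqrt n\ln n$ it follows from (2.1) whenever $\phi\le an\ln n$. In that range, an algorithm that never increases $\phi$ needs this inequality only at its starting point.

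**Theorem 2.1.** *There is a constant $\kappa=\kappa(a)>0$ with the following properties. Let $n^{-a}\le\eta\le1/n$ and $L\le n^{a-2}$.*

*(i) Let $1\le d\le\kappa n/\ln^3n$, $J=\lceil\log_2(d+1)\rceil$ and $L\ge\kappa^{-1}J\ln(2J)\ln n$. There is a program with $n$ variables on which every instance of Scheme 2.1 with degrees at most $d$, with probability at least $1-1/n$, either is not regular or has*

$$N\ge\frac{\kappa\, nL}{J\ln(2J)\ln n}.$$

*In particular, $N=\Omega(nL/\ln n)$ for degree one.*

*(ii) Let $L\ge\ln^3n$. There is a program with $n$ variables on which every instance of the scheme, with probability at least $1-1/n$, either is not regular or has $N$ plus the sum of its degrees at least $nL/\ln^6n$.*

**The program.** Let $G$ be the power of two with $8J\le G<16J$. Let $K$ be the least number of the form $2^{2^p}$, $p$ an integer, with $K\ge n^{6000(a+3)}$. Thus $\ln K=O(\ln n)$. Put $\ell=\lceil\log_2L\rceil$ and $t_l=2^{2^{\ell-l}}$ for $0\le l\le\ell$. For small $\kappa$, the lower bound on $L$ gives an index $l^*\ge1$ with $t_{l^*}=K^4$.

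We describe (D). It maximizes $-(h_1+z)$, where $h_1\ge0$ and $z\ge0$. For each multiple $r$ of $1/(4G)$ in $(0,1)$ there is a separate chain of variables $u_l,v_l$, $1\le l\le\ell$, with

$$0\le u_l\le t_lu_{l-1},\qquad u_l\le t_lv_{l-1},\qquad 0\le v_l\le(u_{l-1}+v_{l-1})/t_l. \tag{2.4}$$

The variable $u_\ell$ of this chain is called $h_r$. The inputs are

$$(u_0,v_0)=(h_{2r},1)\ \text{ if } r\le\tfrac12,\qquad (u_0,v_0)=(h_{2r-1},h_1)\ \text{ if } r>\tfrac12 .$$

We list $z$ and $h_1$ first, and then the chains by increasing denominator of $r$ in lowest terms. Every upper bound then involves only earlier variables. The number of variables so far is $R=O(J\ln n)$.

Last come $m=G\lfloor n/(4G)\rfloor\ge n/5$ variables $y_i$, called *followers*. Follower $i$ has a *rate* $r_i$, and each of the $G$ rates $\frac12+\frac1{4G},\frac12+\frac2{4G},\dots,\frac34$ is used $m/G$ times. If $(u,v)$ is the pair $(u_{l^*},v_{l^*})$ in the chain for $r_i$, the constraints of the follower are

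$$y_i\ge0,\qquad y_i\le u,\qquad y_i\le v. \tag{2.5}$$

Copies of $h_1\ge0$ bring the number of constraints to $n$. Every variable has a sign constraint, so $A$ has full row rank. The proof of Lemma 3.3 shows that (D) has interior points and bounded level sets, so (P) is strictly feasible too. For small $\kappa$,

$$J(d+1)(R+1)\le m/10. \tag{2.6}$$

For $d=1$, after clearing denominators, the nonzero data have $O(n+L)$ bits in total. So for $L\ge n^2$ the whole input has length $O(L)$.

**Periods.** The *levels* are the numbers $\gamma=1,K^{-121},K^{-242},\dots$ with $K^{-121}\gamma\ge2^{-L}$. Fix a level and a run satisfying (R1) and (R2). Let $k(0)$ be the index following the last one with $g^k\ge\gamma$. For $p=1,\dots,120$, let $k(p)$ be the first $k\ge k(0)$ with $g^k<K^{-p}\gamma$. By (R2),

$$K^{-p-1}\gamma\le g^{k(p)}<K^{-p}\gamma,\qquad 0\le p\le120. \tag{2.7}$$

The *period* of $\gamma$ consists of the iterations $k(0)\le k<k(120)$. In it we have $K^{-120}\gamma\le g^k<\gamma$. By (2.7), each period ends before that of the next level begins.

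A follower is *idle* during a set of iterations if the three elements of $\tilde D$ belonging to (2.5) stay constant. The sum of their squares is the diagonal element $B_{ii}$ belonging to $y_i$. For an idle follower define

$$\tau_i(\gamma)=1/(B_{ii}\gamma^{2r_i}).$$

**Proof of Theorem 2.1:** We use Theorem 3.1, proved below. Assume that its event holds and that the run is regular. Let $W=\lceil300J(1+\ln G)\rceil$. A *window* runs from the start of the first to the end of the last of $W$ consecutive periods. We claim that every window contains at least $m/10$ updates or an iteration of degree above $d$.

Suppose not. Then at least $0.9m$ followers are idle throughout the window. By Theorem 3.1, at each of its levels, $J$ intervals of length $500$ contain at least $m/2$ of their numbers $\log_K\tau_i(\gamma)$. By the Cauchy–Schwarz inequality, at least $m^2/(4J)$ ordered pairs of these followers satisfy

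$$|\log_K\tau_i(\gamma)-\log_K\tau_{i'}(\gamma)|\le500. \tag{2.8}$$

At most $m^2/G\le m^2/(8J)$ pairs have equal rates.

Now consider a pair with $|r_i-r_{i'}|=\nu/(4G)$, where $1\le\nu<G$. From one level to the next, the difference in (2.8) changes by $60.5\nu/G$, always in the same direction. Hence (2.8) holds for this pair at no more than $18G/\nu$ levels. There are at most $2m^2/G$ such pairs for each $\nu$. Therefore

$$W\frac{m^2}{8J}\le\sum_{\nu<G}\frac{36m^2}{\nu}\le36m^2(1+\ln G),$$

which contradicts the choice of $W$.

There are $\Omega(L/(W\ln K))$ disjoint windows, and (i) follows. For (ii), use the program with $d=\lfloor\kappa n/\ln^3n\rfloor$. It has $\Omega(L/(\ln^2n\ln\ln n))$ disjoint windows, and each contributes at least $d$ to the sum in question. □

## 3. Analysis of the Basic Scheme

In this section the program and the parameters are those of Theorem 2.1(i), but the degrees are restricted only where stated.

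**Theorem 3.1.** *With probability at least $1-1/n$, either the run is not regular or the following holds for every level $\gamma$. Suppose that all iterations in the period of $\gamma$ have degree at most $d$, and let $I$ be a set of at least $0.9m$ followers that are idle in this period. Then there are $J$ intervals of length $500$ whose union contains $\log_K\tau_i(\gamma)$ for at least $m/2$ members of $I$.*

The first three lemmas show that most idle followers must at some point move relative to their constraints. The next two show that a polynomial of low degree cannot move the follower with the smallest $\tau_i$ when the other $\tau_i$ are spread over many scales.

For $g>0$, define $\bar\pi(g)$ by setting $h_1=z=g$ and then making each further variable, in order, as large as its constraints allow.

**Lemma 3.2.** *For each follower rate $r$ there is a function $\omega_r:[2^{-L},1]\to[-4,4]$ with the following properties.*

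*(a) At $\bar\pi(g)$, the variables $u$ and $v$ in (2.5) are within a factor $32L^3$ of $g^rK^{\omega_r(g)}$ and $g^rK^{-\omega_r(g)}$, respectively.*

*(b) As a function of $\log_K(1/g)$, $\omega_r$ is $\frac12$-Lipschitz and takes every value in $[-4,4]$ on every interval of length $64$.*

**Proof:** Define $T_0(x)=x$ and $T_l(x)=2\log_2t_l-|T_{l-1}(x)|$ for $|x|\le2\log_2t_0$. This range contains $[-2L,2L]$. Since $t_{l-1}=t_l^2$, induction shows that $T_l$ has slopes $\pm1$, stays between the values $\pm2\log_2t_l$, and changes direction only at these values.

At $\bar\pi(g)$ we have $u_l=t_l\min(u_{l-1},v_{l-1})$ and $v_l=(u_{l-1}+v_{l-1})/t_l$. A sum of two positive numbers is within a factor two of their maximum. So if $|\log_2(u_0/v_0)|\le2L$, then

$$u_0v_0\le u_lv_l\le2^lu_0v_0,\qquad \left|\log_2\frac{u_l}{v_l}-T_l\Big(\log_2\frac{u_0}{v_0}\Big)\right|\le l. \tag{3.1}$$

Because $t_\ell=2$, it follows that $u_\ell$ is within a factor $2^{\ell+1}$ of $\sqrt{u_0v_0}$.

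Let $E=4^{\ell+1}<16L^2$. We show by induction that every $h_r$ is within a factor $E$ of $g^r$. The input $v_0$ equals $1$ or $g$, and $u_0$ is within a factor $E$ of $g^{2r}$ or $g^{2r-1}$, respectively. Thus $|\log_2(u_0/v_0)|\le L+\log_2E\le2L$, and the output is within a factor $2^{\ell+1}\sqrt E=E$ of $g^r$.

For a follower rate put

$$\omega_r(g)=T_{l^*}\big(2(1-r)\log_2(1/g)\big)/(2\log_2K).$$

By (3.1), $uv$ and $u/v$ are within a factor $2^\ell E\le32L^3$ of $g^{2r}$ and $K^{2\omega_r(g)}$. This gives (a). As a function of $\log_K(1/g)$, $\omega_r$ travels back and forth between $-4$ and $4$ at speed $1-r\in[\frac14,\frac12)$. This gives (b). □

With $r=r_i$ and $\omega=\omega_r(g)$, we assign to the three constraints $j$ in (2.5) the nominal slacks

$$\sigma_j=g^rK^{-|\omega|},\qquad g^rK^{\omega},\qquad g^rK^{-\omega},$$

in that order. The follower is *central* at a pair $(x,s)$ with gap $g$ if $s_j\ge\sigma_j/K$ and $x_j\ge g/(K\sigma_j)$ for all three.

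**Lemma 3.3.** *Let $(x,s)$ be strictly feasible, with $2^{-L}\le g\le1$ and $\psi\le an\ln n$. Then $s_j\le K\sigma_j$ and $x_j\le Kg/\sigma_j$ for every follower constraint, and all but $m/1000$ followers are central.*

**Proof:** The point $\pi=0$ is feasible, so $c^Tx\ge0$. Since $g=c^Tx+h_1+z$, each of these three terms is at most $g$. The upper bounds in (2.4) and (2.5) have nonnegative coefficients, so $0\le\pi\le\bar\pi(g)$.

For a sign constraint $j$, let $\bar\sigma_j$ be the value of its variable at $\bar\pi(g)$. For an upper bound constraint, let it be the value of the bound. Then $s_j\le\bar\sigma_j$ for all $j$.

Multiply the $l$-th coordinate of $\bar\pi(g)$ by $1-l/(2n)$, for every $l$. The resulting point has slacks $s'_j\ge\bar\sigma_j/(2n)$, and $x^Ts'\le c^Tx+2g\le3g$. Hence $x_j\le6ng/\bar\sigma_j$. With Lemma 3.2(a), this proves the upper bounds.

The numbers $\ln(\bar\sigma_j/s_j)$ and $\ln(6ng/(\bar\sigma_jx_j))$ are nonnegative, and their total is

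$$\psi+n\ln(6n^2)\le(a+3)n\ln n.$$

So at most $n/5000\le m/1000$ of them exceed $5000(a+3)\ln n$. By Lemma 3.2(a) and the choice of $K$, a follower with no such number is central. □

Write $s_0,s_1,s_2$ for the three slacks in (2.5), and let $\alpha_j=\tilde D_{jj}^2/B_{ii}$ for these constraints. The $\alpha_j$ are positive and sum to one. Define the linear function

$$Q_i(\pi)=(B\pi)_i/B_{ii}=\alpha_0y_i-\alpha_1(u-y_i)-\alpha_2(v-y_i). \tag{3.2}$$

Its coefficients do not change while $i$ is idle.

**Lemma 3.4.** *In a regular run, let follower $i$ be idle in the period of $\gamma$ and central at the iterates $k(0),\dots,k(64)$. Then some iteration $k$ of the period has*

$$|Q_i(\pi^{k+1}-\pi^k)|\ge K^{-56}\gamma^{r_i}. \tag{3.3}$$

**Proof:** Write $r=r_i\in(\frac12,\frac34]$. At iterate $k(120)$, Lemma 3.3 gives $|Q_i|\le K^5g^r\le K^{-55}\gamma^r$. Suppose that (3.3) never holds. There are at most $K$ iterations, so $|Q_i|\le2K^{-55}\gamma^r$ throughout the period. By (2.7),

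$$|\alpha_0s_0-\alpha_1s_1-\alpha_2s_2|\le K^{-5}g^r\quad\text{at } k(0),\dots,k(64). \tag{3.4}$$

By (2.7) and Lemma 3.2(b), these iterates include one with $\omega\ge3.5$, one with $\omega\le-3.5$, and one with $|\omega|\le0.5$.

At the first, $s_0\le K^{-2.5}g^r$ and $s_1\ge K^{2.5}g^r$, so (3.4) gives $\alpha_1\le2K^{-5}$. The second gives $\alpha_2\le2K^{-5}$ in the same way, and hence $\alpha_0\ge\frac12$. At the third, $s_0\ge K^{-1.5}g^r$ and $s_1,s_2\le K^{1.5}g^r$. Thus $Q_i\ge(\frac12K^{-1.5}-4K^{-3.5})g^r$ there, contradicting (3.4). □

At a given iteration, let $\{w\}$ be an $H$-orthonormal basis with $Hw=\lambda_wBw$, chosen without reference to $\xi$. We call the $\lambda_w$ the *eigenvalues*. The step (2.3) is

$$\Delta=\sum_wf(\lambda_w)c_ww,\qquad c_w=w^TAS^{-1}(q^k+\eta\xi). \tag{3.5}$$

The matrix $H$ lies between $\frac12AS^{-2}A^T$ and $\frac32AS^{-2}A^T$. So (R3) gives

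$$\|\Delta\|_H\le2n^a,\qquad \Big(\sum_w c_w^2\Big)^{1/2}\le\sqrt2\,\|q^k+\eta\xi\|\le2n^a. \tag{3.6}$$

For a follower put $\Lambda_i=H_{ii}/B_{ii}$.

**Lemma 3.5.** *With probability at least $1-1/n$, the following hold in each of the first $n^a$ iterations:*

*(a) $|c_w|\ge2n^a/K$ for every $w$;*

*(b) the numbers $\Lambda_i$ of any two followers differ by a factor of at least $1+1/K$.*

*In a regular run, (a) implies $|f(\lambda_w)|\le K$ for every eigenvalue.*

**Proof:** Condition on everything before $\xi$, including $\zeta$. The vector $S^{-1}A^Tw$ has a coordinate of magnitude at least $1/(2\sqrt n)$. Varying the corresponding $\xi_j$ alone shows that (a) fails for $w$ with probability at most $4n^{a+1/2}/(\eta K)$.

For (b), fix two followers $i,i'$. Let $s_j$ be the smallest slack of $i$, and condition on the past and on all coordinates of $\zeta$ except $\zeta_j$. Then $\Lambda_{i'}$ is fixed, and $s_j^2H_{ii}$ is uniform on an interval of length $2\eta$ inside $[0,4.5]$. A failure confines it to an interval of length at most $10/K$, which has probability at most $5/(\eta K)$.

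The union bound gives a total of at most $9n^{3a+2}/K\le1/n$. The last assertion follows from (3.5) and (3.6). □

For $f\ne0$, call $\lambda>0$ *clear* if $|\lambda-\chi|\ge\lambda/(4K)$ for every complex root $\chi$ of $f$.

**Lemma 3.6.** *Let $f\ne0$ have degree at most $d$, with $f(0)=0$, and let $\lambda_0>0$. Suppose that $\lambda_1,\dots,\lambda_J$ are clear, and that $\lambda_j\ge K^{70}\lambda_{j-1}$ and $|f(\lambda_j)|\le K$ for $1\le j\le J$. Then $|f|\le K^{-66}$ on $[0,\lambda_0]$.*

**Proof:** Let $\nu_j$ count the roots with $|\chi|\le2d\lambda_j$, with multiplicity. Since $\nu_0\ge1$ and $\nu_J\le d<2^J$, some $j\ge1$ has $\nu_j\le2\nu_{j-1}$. For $0\le\lambda\le\lambda_0$,

$$\frac{|\lambda-\chi|}{|\lambda_j-\chi|}\le\begin{cases}12dK^{-69},&|\chi|\le2d\lambda_{j-1},\\ 5K,&2d\lambda_{j-1}<|\chi|\le2d\lambda_j,\\ 1+1/d,&|\chi|>2d\lambda_j.\end{cases}$$

The first case uses $|\lambda-\chi|\le3d\lambda_{j-1}$. The other two use $|\lambda-\chi|\le|\lambda_j-\chi|+\lambda_j$. There are $\nu_{j-1}\ge1$ roots of the first kind and at most as many of the second. Since $K\ge200d$, multiplying over all roots gives

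$$|f(\lambda)|\le3\,(60dK^{-68})^{\nu_{j-1}}|f(\lambda_j)|\le K^{-66}.\qquad\square$$

**Proof of Theorem 3.1.** Assume the event of Lemma 3.5 and a regular run. Let $I'$ consist of the members of $I$ that are central at $k(0),\dots,k(64)$. Choose $i_0\in I'$ with the smallest $\tau_i=\tau_i(\gamma)$, and fix an iteration $k$ at which (3.3) holds for $i_0$. At this iteration $f\ne0$. Let $I''$ consist of the members of $I'$ that are central at $k$. By Lemma 3.3, $|I''|\ge0.8m$.

The slacks of a follower $i\in I''$ lie between $K^{-95}\gamma^{r_i}$ and $K^5\gamma^{r_i}$. Hence

$$K^{-10}\tau_i\le\Lambda_i\le K^{191}\tau_i. \tag{3.7}$$

Put $\lambda_0=K^{120}\tau_{i_0}$. For as long as possible, let $\lambda_j$ be the smallest clear eigenvalue that is at least $K^{70}\lambda_{j-1}$.

*This sequence ends at an index $j^*<J$.* Otherwise Lemmas 3.5 and 3.6 give $|f|\le K^{-66}$ on $[0,\lambda_0]$. Split (3.5) as $\Delta=\Delta'+\Delta''$, where $\Delta'$ contains the terms with $\lambda_w\le\lambda_0$. Write $i=i_0$ and $r=r_i$. By (3.2), $|Q_i(\Delta')|$ is at most the largest change that $\Delta'$ makes in a slack of $i$. With (3.6) this gives

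$$|Q_i(\Delta')|\le\sqrt2K^5\gamma^r\|\Delta'\|_H\le K^{-60}\gamma^r.$$

The Cauchy–Schwarz inequality for $B$ gives

$$|Q_i(\Delta'')|\le\frac{\|\Delta''\|_B}{\sqrt{B_{ii}}}\le\frac{\|\Delta\|_H}{\sqrt{\lambda_0B_{ii}}}\le K^{-59}\gamma^r.$$

Together these contradict (3.3).

*An interval without a clear eigenvalue contains fewer than $(d+1)(R+1)$ of the $\Lambda_i$.* Otherwise it contains $d+1$ disjoint groups of $R+1$ consecutive values. On the follower coordinates, which span a subspace of codimension $R$, both $H$ and $B$ are diagonal. Number the eigenvalues and the $\Lambda_i$ increasingly. Cauchy's interlacing theorem gives $\Lambda_{(p)}\le\lambda_{(p+R)}\le\Lambda_{(p+R)}$, so the range of each group contains an eigenvalue. By Lemma 3.5(b), the open discs of radius $\lambda/(4K)$ around these $d+1$ eigenvalues $\lambda$ are disjoint. One of the discs contains no root of $f$, and its center is clear, a contradiction.

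The intervals $[K^{70}\lambda_{j-1},\lambda_j)$ for $1\le j\le j^*$, and the interval $[K^{70}\lambda_{j^*},\infty)$, contain no clear eigenvalue. By (2.6), they contain at most $m/10$ of the $\Lambda_i$ in total. Also $\Lambda_i\ge K^{-130}\lambda_0$ for $i\in I''$, by (3.7) and the choice of $i_0$. So at least $0.7m$ members of $I''$ have $\Lambda_i$ in one of the at most $J$ intervals

$$[K^{-130}\lambda_0,K^{70}\lambda_0],\qquad[\lambda_j,K^{70}\lambda_j]\quad(1\le j\le j^*).$$

By (3.7), their numbers $\log_K\tau_i$ lie in $J$ intervals of length $401$. □

## 4. Exact Arithmetic and Sharpness

The errors were used only in Lemma 3.5. For primal-dual steps they can be replaced by a limit on the step size. In Mehrotra's algorithm the left side of (4.1) below equals $\theta$, and his analysis uses $\theta=\frac1{20}\min_j\sqrt{x_js_j}$. Thus (4.1) allows steps $n^a$ times as long.

**Theorem 4.1.** *On the program of Theorem 2.1(i) with $d=1$, consider any strictly feasible iterates and positive diagonal matrices $\tilde D^k$ that satisfy (R1), (R2) and*

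$$\|(\tilde D^k)^{-1}(x^{k+1}-x^k),\ \tilde D^k(s^{k+1}-s^k)\|\le n^a\sqrt{g^k}. \tag{4.1}$$

*Then $N=\Omega(nL/\ln n)$, whatever the directions of the steps.*

**Proof:** Let a follower of rate $r$ be idle in the period of $\gamma$ and central at $k(0)$, and let $j$ be its sign constraint. At $k(0)$ we have $s_j\ge K^{-6}\gamma^r$ and $x_j\ge K^{-2}\gamma^{1-r}$. At $k(120)$, Lemma 3.3 gives $s_j\le K^{-59}\gamma^r$ and $x_j\le K^{-25}\gamma^{1-r}$. So each loses at least half its value.

By (R1) and (4.1), their total changes are at most $\frac12K\sqrt\gamma/\tilde D_{jj}$ and $\frac12K\sqrt\gamma\,\tilde D_{jj}$, respectively. Hence

$$K^{-3}\gamma^{1/2-r}\le\tilde D_{jj}\le K^7\gamma^{1/2-r}.$$

For $r\ge5/8$, the quantity $\gamma^{1/2-r}$ grows by more than $K^{15}$ from one level to the next, so consecutive ranges are disjoint. At least half the followers have such a rate. Therefore at least $m/2-2m/1000$ updates occur between the start of a period and the end of the next. There are $\Omega(L/\ln n)$ levels. □

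Some assumption of this kind is necessary. Mehrotra allows any positive diagonal matrix at the start, and with exact arithmetic a whole trajectory can be encoded in the digits of the starting point.

**Proposition 4.2.** *Let $\eta=0$. Each program of Theorem 2.1 has a starting point and an initial $\tilde D$ from which Mehrotra's algorithm, with suitable step sizes satisfying (2.2), has a regular run of $O(\sqrt nL)$ iterations and makes no update.*

**Proof:** The primal variable belonging to $z\ge0$ equals one at every feasible point. Let $w$ collect the $x_j,s_j$ of the other $n-1$ constraints. They form a separate primal-dual pair, whose gap $\Gamma(w)$ is affine on its feasible affine space. Its central point $w(\mu)$ minimizes $F_\mu(w)=\Gamma(w)/\mu-\sum\ln x_js_j$. We take derivatives within this affine space, where the Hessian of $F_\mu$ is positive definite.

Let $\tilde D$ be the identity, except that the element for $z\ge0$ is $\epsilon^{-1/2}$. Put $\mu=g/(n+\sqrt n)$. In terms of a rescaled step size $\vartheta>0$, Mehrotra's step is

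$$w^+=w-(\vartheta/\epsilon)\nabla F_\mu(w),\qquad z^+=z-\vartheta(1/\mu-1/z).$$

Prescribe $\mu_k=\exp(-k/\sqrt n)$, up to the first $M$ with $(n+\sqrt n)\mu_M<2^{-L}$. Given $w_0,\dots,w_M$, define

$$z_k=(n+\sqrt n)\mu_k-\Gamma(w_k),\qquad\vartheta_k=\frac{z_k-z_{k+1}}{1/\mu_k-1/z_k},$$

and consider the equations

$$\nabla F_{\mu_k}(w_k)=\frac{\epsilon}{\vartheta_k}(w_k-w_{k+1})\quad(k<M),\qquad\nabla F_{\mu_M}(w_M)=0.$$

For $\epsilon=0$ they are solved by $w_k=w(\mu_k)$, with $z_k=(\sqrt n+1)\mu_k$ and $\vartheta_k>0$. The Jacobian there is block diagonal and positive definite. The implicit function theorem gives a nearby solution for small $\epsilon>0$, and this solution is a sequence of Mehrotra steps.

In the limit $\epsilon\to0$, each step reduces $\phi$ by exactly one, and $\psi\le\sqrt n$. Along the limiting curve, the vectors $d\ln x/d\ln\mu$ and $d\ln s/d\ln\mu$ are orthogonal and sum to $e$. Hence one step changes each of the vectors $\ln s$ and $\ln(x/s)$ by at most one in norm, and the right side of (2.2) is at most $0.1$. For small $\epsilon$ the run is therefore regular, satisfies (2.2), and never triggers an update. □

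Finally, the factor $\ln n$ cannot be removed from Theorem 2.1(i) for degree one. The argument is in the spirit of Anstreicher [3], with gradient steps in place of conjugate gradients.

**Proposition 4.3.** *Let $0\le\eta\le1/n$ and $\ln n\le L\le n^{a-2}$. On every strictly feasible pair (P), (D), starting at the central point with $\mu=1$, Scheme 2.1 has a regular run of degree at most one with $O(n^{0.9}L)$ iterations and $O(nL/\ln n)$ updates.*

**Proof:** We use $O(\sqrt nL)$ stages, each of which lowers $\ln\mu$ by $1/\sqrt n$. Let $x(\mu),s(\mu)$ be the central pair, and put $\varrho_j=s_j/s_j(\mu)$. The function $-b^T\pi/\mu-\sum\ln s_j$ exceeds its minimum by

$$F=\sum_j(\varrho_j-1-\ln\varrho_j).$$

We end each stage with $F\le1$, which implies $\|\ln\varrho\|\le2$. Changing $\mu$ moves $\ln s(\mu)$ by at most one in norm, so the next stage starts with $F\le17$.

Let $\rho=n^{0.1}$, and start with $\tilde D=S^{-1}$. At the start of each stage, reset $\tilde D_{jj}=1/s_j$ whenever $\tilde D_{jj}s_j\notin[1/\rho,\rho]$. On $\{F\le17\}$ the $\varrho_j$ lie between positive constants, so the Hessian of $F$ lies between $\Omega(\rho^{-2})B$ and $O(\rho^2)B$.

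Take $q=\varrho-e$. Then $AS^{-1}q=b/\mu-AS^{-1}e=-\nabla F$. While $F>1$, the gradient has $B^{-1}$-norm $\Omega(1/\rho)$, and the error has the much smaller norm $O(\rho\eta\sqrt n)$. With $f(\lambda)=\theta_0\lambda/\rho^2$ for a small constant $\theta_0$, a step changes each slack by a small fraction and multiplies $F$ by at most $1-\Omega(\rho^{-4})$. So a stage needs $O(\rho^4)$ iterations. If it needs none, we take one step with $f=0$.

Between the starts of consecutive stages, $\ln s$ moves by at most $5$ in norm, and hence by at most $5\sqrt n$ in the one norm. Each update follows a movement of at least $\ln\rho$ in its coordinate, so $N=O(nL/\ln n)$. Choosing $x^k=x(\mu)$ gives $\psi\le F\le17$, and the other conditions of regularity are immediate. □

Two questions remain open. We do not know whether some priority rule attains $O(nL/\ln n)$ updates within Mehrotra's algorithm itself, under (2.2). Nor do our results give a lower bound for an unrestricted exact line search in exact arithmetic from $\tilde D^0=D^0$.
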